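\documentclass{amsart}
\usepackage{geometry}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{enumitem}

\newtheorem*{remark}{Remark}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sd}{\mathbin{\triangle}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\defect}{def}
\DeclareMathOperator{\leak}{leak}
\DeclareMathOperator{\score}{score}
\DeclareMathOperator{\supp}{supp}
\def\va{\mathbf{a}}
\def\vb{\mathbf{b}}
\def\vc{\mathbf{c}}
\def\vh{\mathbf{h}}
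\def\vn{\mathbf{n}}
\def\vv{\mathbf{v}}
\def\vw{\mathbf{w}}
\def\vx{\mathbf{x}}

\title[From Time-Varying Noise and Corruption to Errors and Erasures]{On a Lossless Reduction from Time-Varying Noise and Corruption to Static Errors and Erasures in Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Suppose that the measurement vector of a linear system is read repeatedly, that every reading carries fresh noise of unknown law, and that an adversary alters a new set of at most $s$ entries each time. In this setting the Quantile Randomized Kaczmarz (QRK) method is guaranteed to converge only up to a \emph{convergence horizon}. We prove that the noise can be removed with \emph{no loss} in the amount of corruption that can be tolerated. Without using the matrix, a tensor scaling iteration turns the readings into one vector and a confidence weight for each entry. For some threshold on the weights, this vector is as accurate as desired apart from $e$ errors and $f$ erasures, where $2e+f\le 2s$. Consequently, the horizon can be broken for exactly those matrices that can correct $s$ static corruptions without noise. A randomized Kaczmarz method breaks it whenever noiseless $\ell_1$ regression succeeds, and so for tall Gaussian systems with up to $23.9\%$ corruption. This answers a question of Coria, Haddock, and Pacheco for time-varying corruption. The bound $2s$ and the exponent of our best rate are optimal.
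\end{abstract}

\maketitle

\section{Introduction}

Overdetermined systems of linear equations are often too large to be held in one place. They are then solved by iterative methods, such as the randomized Kaczmarz method~\cite{SV09}, which fetch the data as they need it. The fetched data can be imperfect in two ways. Every measurement may carry small \emph{noise}, and a few may carry \emph{corruption} of arbitrary size.

Each imperfection has a standard remedy. Fresh noise can be averaged away, and sparse corruption can be outvoted by the remaining equations. If the corrupted equations never change, the remedies can be applied one after the other, since the average of many readings is nearly noiseless and its corruption is still sparse.

Coria, Haddock, and Pacheco~\cite{CHP24} pointed out that when data is fetched from distributed storage, the corrupted equations can change from one access to the next. The two remedies then conflict. Averaging spreads the corruption over every equation, and outvoting within a single reading is only as accurate as the noise. Nor can one treat each equation separately, since occasional corruption of one entry looks like skewed noise. We show that the conflict can nevertheless be resolved, by using the joint moments of entries that are read at the same time.

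\subsection{Problem set-up}\label{subsec:problem}

Let $A\in\R^{m\times n}$ have full column rank and let $\vb=A\vx^*$. In iteration $k=1,2,\dots$ we see only
\[
\vb^{(k)}=\vb+\vn^{(k)}+\vc^{(k)},
\]
where $\vn^{(k)}$ is the noise and $\vc^{(k)}$ is the corruption. The set $C_k=\supp(\vc^{(k)})$ has at most $s=\lfloor\beta m\rfloor$ elements. This set and the corrupted values may be chosen adversarially in each iteration, and the values may be arbitrarily large or small. We seek estimates that tend to $\vx^*$ as $k\to\infty$. Our main theorem does not involve $A$, and holds for an arbitrary vector $\vb\in\R^m$.

\subsection{Organization}

Section~\ref{subsec:related} reviews earlier work, Section~\ref{subsec:notation} fixes notation and assumptions, Section~\ref{subsec:method} describes the method, and Section~\ref{subsec:contributions} states the results. The main theorem and its corollaries are proved in Section~\ref{sec:theory}. Section~\ref{sec:lower} gives examples showing that they are sharp, and Section~\ref{sec:conclusion} discusses what remains open.

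\subsection{Related work}\label{subsec:related}

The \emph{randomized Kaczmarz (RK)} method samples a row $\va_i$ and replaces $\vx$ by
\[
\vx+\frac{b_i-\langle\va_i,\vx\rangle}{\|\va_i\|^2}\,\va_i .
\]
It converges linearly on consistent systems~\cite{SV09} and up to a horizon on noisy ones~\cite{Nee10}. Without corruption, the horizon can be broken by decreasing the step size when the noise is fresh~\cite{MM23}. The \emph{randomized extended Kaczmarz} method~\cite{ZF13} instead cleans the measurement vector by an auxiliary iteration and reaches the least-squares solution.

The \emph{quantile randomized Kaczmarz (QRK)} method~\cite{HNRS22,Ste23} resists corruption by refusing to project onto equations with large residuals. It has been analyzed with static noise~\cite{JN21}, and on noiseless streams with corruption rates up to about $7\%$~\cite{BCC26}. In the model of Section~\ref{subsec:problem}, Coria, Haddock, and Pacheco~\cite{CHP24} show that if a rate parameter $\varphi$ is positive and $\|\vn^{(k)}\|_\infty\le n_{\max}$, then QRK converges linearly down to a squared error proportional to $n_{\max}^2/\varphi$. They ask for a corruption-robust variant of RK that breaks this horizon.

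The closest result to ours is due to Shvaiko and Rebrova~\cite{SR26}, who answer that question for \emph{static} corruption and fresh, bounded, mean-zero noise. Their averaged QRK method queries accepted equations a second time. It converges to $\vx^*$ under a restricted singular value condition, provided that every nonzero corruption is large compared with the noise. We work with the same kind of noise, but allow the corruption to move and to have any size, and we reach the weakest possible condition on $A$. The price is a slow rate, which is unavoidable in our model.

Other consistency results restrict the adversary or the noise. Pesme and Flammarion~\cite{PF20} take the corruption to be independent of Gaussian rows, and Dorfman, Yehya, and Levy~\cite{DYL24} limit how often the faulty workers change. Work on mean-shift contamination~\cite{KG24,DIKL26} also has corruption chosen before the noise, but it estimates one mean shared by all clean samples and relies on the form of the noise law.

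Several of our tools come from elsewhere. The weighted count of errors and erasures is Forney's generalized distance~\cite{For66}. Our iteration is a constrained version of gradient descent for tensor scaling~\cite{BFG19}, which rests on work of Kempf and Ness~\cite{KN79}. It is motivated by the fact that on unstable inputs this descent escapes in an optimally destabilizing direction~\cite{Kem78,HS24}. Our potential is a Busemann function of the hyperbolic plane; see~\cite{KLM09} for such functions in stability problems. Superpositions of product tensors that agree outside a few factors appear in quantum information~\cite{Ren07}. Our lower bound on the rate is a moment-matching argument of the kind used for finite mixtures, where the same exponent arises for $s+1$ components~\cite{HK18}. The proofs below do not depend on results from these works.

\subsection{Notation and assumptions}\label{subsec:notation}

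We write $[m]=\{1,\dots,m\}$, $\|\cdot\|$ for the Euclidean norm, and $\sd$ for symmetric difference. The matrices $A_S$ and $A_{\notin S}$ consist of the rows inside and outside $S$. The point of $[-L,L]$ nearest to $t$ is $\clip_L(t)$. For numbers or polynomials $z_1,\dots,z_m$ and $S\subset[m]$ we put $z^S=\prod_{i\in S}z_i$.

Two quantities measure the redundancy of $A$:
\[
\underline\sigma_j(A)=\min_{|S|=j}\ \min_{\|\vh\|=1}\|A_S\vh\|,
\qquad
\kappa_s(A)=\frac1m\min_{|C|\le s}\ \min_{\|\vh\|=1}\big(\|A_{\notin C}\vh\|_1-\|A_C\vh\|_1\big).
\]
Both have a familiar meaning for static, noiseless systems. The solution is always identifiable from $s$ corruptions exactly when no nonzero $A\vh$ is $2s$-sparse, that is, when $m>2s$ and $\underline\sigma_{m-2s}(A)>0$. It is always recovered by $\ell_1$ regression exactly when $\kappa_s(A)>0$.

\begin{assumption}\label{ass:fresh}
There are $\sigma$-fields $\cG_1\subset\cG_2\subset\cdots$ such that $\vb^{(1)},\dots,\vb^{(k-1)}$ and $\vc^{(k)}$ are $\cG_k$-measurable. Given $\cG_k$, the entries of $\vn^{(k)}$ are independent and have mean zero.
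\end{assumption}

\begin{assumption}\label{ass:bounded}
A number $L$ is known such that $\|\vb\|_\infty\le L$ and $|b_i+n_i^{(k)}|\le L$ for all $k$ and all $i\notin C_k$.
\end{assumption}

Thus the adversary may know $\vb$ and the entire past, but not the current noise. The noise laws are unknown, need not be symmetric, and may vary with the row, the iteration, and the past. Corollary~\ref{cor:extensions} removes Assumption~\ref{ass:bounded} when the noise laws do not vary with time.

Our method returns a vector $\hat\vb\in\R^m$ and confidence weights $\vw\in[0,1]^m$. We measure their quality as follows.

\begin{definition}\label{def:defect}
For $\eps>0$ and $\vv\in\R^m$, let $\chi_i(\vv)=1$ if $|\hat b_i-v_i|\le\eps$, and $\chi_i(\vv)=-1$ otherwise. The \emph{defect} of $(\hat\vb,\vw)$ at $\vv$ is
\[
\defect_\eps(\vv)=\sum_{i=1}^m\big(1-\chi_i(\vv)w_i\big).
\]
\end{definition}

An entry of weight zero is an \emph{erasure} and costs $1$. An inaccurate entry of weight one is an \emph{error} and costs $2$. A noiseless reading with $s$ corruptions larger than $\eps$ and all weights equal to one has defect $2s$ at $\vb$. This is the benchmark that we match.

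\subsection{Denoising and the Kaczmarz step}\label{subsec:method}

Let $I=[-\frac12,\frac12]$, and normalize the readings to $y_i^{(t)}=\clip_L(b_i^{(t)})/(2L)\in I$. A \emph{tensor} is an array $G=(G_S)_{S\subset[m]}$ of real numbers. We identify it with the linear functional on multilinear polynomials in $y_1,\dots,y_m$ given by $G[y^S]=G_S$. The readings enter the method only through their moment tensor
\[
\widehat G_S=\frac1k\sum_{t=1}^k\ \prod_{i\in S}y_i^{(t)} .
\]

Let $\cV$ be the set of convex combinations of tensors $(\mu^S)_{S\subset[m]}$ whose points $\mu\in I^m$ each differ from one common point of $I^m$, called a \emph{center}, in at most $s$ coordinates. By Carath\'eodory's theorem $\cV$ is compact. Let $\widetilde G$ be a point of $\cV$ nearest to $\widehat G$ in the norm $\|\cdot\|_\infty$, with ties broken lexicographically.

A \emph{frame} $\Theta=(\theta_i,\ell_i)_{i\in[m]}$ gives each equation a location $\theta_i$ and a scale $\ell_i>0$. The tensor $G$ seen in this frame is
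\[
G^\Theta_S=G[z^S],\qquad z_i=\frac{y_i-\theta_i}{\ell_i}.
\]
Algorithm~\ref{alg:denoise} repeatedly moves each location and scale in a direction read from $G^\Theta$. When a scale tries to fall below a floor $\ell_0$, the equation casts a vote for its current location. The votes determine $\hat\vb$ and $\vw$.

\begin{algorithm}
\caption{Denoising by tensor scaling}\label{alg:denoise}
\begin{algorithmic}[1]
\Procedure{Denoise}{$G,L,\eps,\delta$}
\State $\gamma=\delta/8$, \ $r=\eps/(4L)$, \ $\ell_0=r\sqrt\gamma$, \ $T=\lceil\gamma^{-2}(1+\log(1/\ell_0))\rceil$
\State $\theta_i=0$, \ $\ell_i=1$, \ $\nu_i=$ the zero measure on $\R$, \ for all $i\in[m]$
\For{$j=1,\dots,T$}
  \State $H=G^\Theta$
  \For{$i=1,\dots,m$}
    \State $X_i=2\sum_{S\not\ni i}H_SH_{S\cup\{i\}}/\|H\|^2$, \quad $Z_i=\sum_{S\not\ni i}(H_{S\cup\{i\}}^2-H_S^2)/\|H\|^2$
    \State $(\theta_i,\ell_i)\gets(\theta_i+\gamma\ell_iX_i,\ \ell_i\exp(\gamma Z_i))$\label{line:step}
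    \State $\theta_i\gets\clip_{1/2}(\theta_i)$, and then $\ell_i\gets\min\{\ell_i,1\}$\label{line:clip}
    \If{$\ell_i<\ell_0$}
      \State add mass $\log(\ell_0/\ell_i)/(\gamma T)$ to $\nu_i$ at the point $\theta_i$, and set $\ell_i\gets\ell_0$\label{line:vote}
    \EndIf
  \EndFor
\EndFor
\For{$i=1,\dots,m$}
  \State choose $\hat\theta_i$ maximizing $\score_i(a)=\nu_i([a-r,a+r])-\nu_i(\R\setminus[a-r,a+r])$
  \State $\hat b_i=2L\hat\theta_i$, \quad $w_i=\max\{0,\score_i(\hat\theta_i)\}$
\EndFor
\State\Return $(\hat\vb,\vw)$
\EndProcedure
\end{algorithmic}
\end{algorithm}

As in the extended Kaczmarz method, the cleaned vector is then passed to a row-action solver. Algorithm~\ref{alg:rk} is RK with each step clipped at $\eps$ and relaxed by the confidence weight.

\begin{algorithm}
\caption{Weighted, clipped randomized Kaczmarz}\label{alg:rk}
\begin{algorithmic}[1]
\Procedure{ClippedRK}{$A,\hat\vb,\vw,\vx^{(0)},\eps,N$}
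\For{$j=1,\dots,N$}
  \State sample $i$ uniformly from $[m]$
  \State $\vx^{(j)}=\vx^{(j-1)}+w_i\clip_\eps\big(\hat b_i-\langle\va_i,\vx^{(j-1)}\rangle\big)\va_i$
\EndFor
\State\Return $\bar\vx=\frac1N\sum_{j=0}^{N-1}\vx^{(j)}$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\subsection{Main contributions}\label{subsec:contributions}

Our main result says that, as measured by the defect, many noisy readings with moving corruption are as good as one noiseless reading with the same amount of corruption. No relation among the entries of $\vb$ is needed.

\begin{theorem}\label{thm:main}
Let $\vb\in\R^m$ be arbitrary, and let Assumptions~\ref{ass:fresh} and~\ref{ass:bounded} hold with $|C_t|\le s$ for all $t$. Let $0<\eps\le L$ and $\delta,\alpha\in(0,1]$, and put
\[
\Lambda=\frac{34L}{\eps\sqrt\delta},\qquad k_0=\frac{8m}{\delta}\log\frac2\alpha .
\]
With probability at least $1-\alpha$, the output of Algorithm~\ref{alg:denoise} satisfies
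\begin{equation}\label{eq:main}
\defect_\eps(\vb)\le 2s+\delta m
\end{equation}
in each of the following cases:
\begin{enumerate}[label=(\alph*)]
\item the input is $\widehat G$, and $k\ge k_0\Lambda^{2m}$;
\item the input is $\widetilde G$, and $k\ge k_0\big((m+1)\Lambda\big)^{6s+2}$;
\item the input is $\widetilde G$, and $k\ge \Gamma_mk_0\Lambda^{4s+2}$, where $\Gamma_m$ depends only on $m$.
\end{enumerate}
\end{theorem}

\begin{remark}
Case (a) runs in time polynomial in the size of the data. Forming $\widehat G$ takes $O(2^mk)$ operations, each of the $T$ steps takes $O(m2^m)$, and $2^m\le k^{1/10}$. In case (b) the number of readings is polynomial in $m$ for fixed $s$. Case (c) gives accuracy $\eps=O(k^{-1/(4s+2)})$, which has the optimal exponent but a very large constant. We do not claim an efficient way to compute $\widetilde G$.
\end{remark}

When $\delta<1/m$, the slack in~\eqref{eq:main} disappears on rounding. What is left is the classical condition for decoding a code of minimum distance $2s+1$.

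\begin{corollary}\label{cor:erasures}
Suppose that~\eqref{eq:main} holds with $\delta<1/m$. Then $|\hat b_i-b_i|\le\eps$ for all but at most $2s$ indices. Moreover, one of the at most $m+1$ sets $E_t=\{i:w_i\le t\}$, $0\le t<1$, satisfies
\[
2\,\big|\{i\notin E_t:|\hat b_i-b_i|>\eps\}\big|+|E_t|\le 2s .
\]
\end{corollary}

In particular, every guarantee for a solver under static noise and $2s$ static corruptions applies to $\hat\vb$, with the noise level replaced by $\eps$. This includes QRK itself, as well as solvers for nonlinear problems. By using the weights we avoid doubling the corruption.

\begin{corollary}\label{cor:linear}
Let $\vb=A\vx^*$ and suppose that~\eqref{eq:main} holds.
\begin{enumerate}[label=(\alph*)]
\item Let $m>2s$, $\underline\sigma_{m-2s}(A)>0$, and $\delta<1/m$. Then every $\hat\vx$ with $\defect_\eps(A\hat\vx)\le2s+\delta m$ satisfies
\[
\|\hat\vx-\vx^*\|\le\frac{2\sqrt m\,\eps}{\underline\sigma_{m-2s}(A)} .
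\]
\item Let $\|\va_i\|\le1$ for all $i$, $\kappa_s(A)>0$, and $\delta\le\kappa_s(A)/2$. If $N\ge\|\vx^{(0)}-\vx^*\|^2/\eps^2$, then the output of Algorithm~\ref{alg:rk} satisfies
\[
\E\|\bar\vx-\vx^*\|\le\frac{4\eps}{\kappa_s(A)},
\]
where the expectation is over the sampled rows.
\item We have $\kappa_s(A)>0$ whenever, for some $\beta<q<1-\beta$,
\begin{equation}\label{eq:chp}
\underline\sigma_{\lfloor(q-\beta)m\rfloor}^2(A)>\frac{2\sqrt{\beta(1-\beta)}}{1-q-\beta}\,\sigma_{\max}^2(A).
\end{equation}
\end{enumerate}
\end{corollary}

\begin{remark}
Since $\eps$ can be taken to zero as $k\to\infty$, neither bound has a horizon. By part (a), the horizon can be broken for exactly those matrices that can correct $s$ static corruptions without noise. Inequality~\eqref{eq:chp} follows from the hypothesis $\varphi>0$ of~\cite{CHP24} by dropping terms. Hence Algorithm~\ref{alg:rk} breaks the horizon for every matrix and every corruption rate covered there. It also covers much larger rates. For each $\beta$ below a threshold of about $0.239$, a matrix with independent standard Gaussian entries and $m/n$ large enough has $\kappa_s(A)>0$ with high probability~\cite{DMT07}, and this property survives rescaling $A$.
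\end{remark}

Because the theorem holds for arbitrary vectors, it can be applied to parts of $\vb$ and to truncated means.

\begin{corollary}\label{cor:extensions}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Let Assumptions~\ref{ass:fresh} and~\ref{ass:bounded} hold. Split the rows into blocks of size at most $m_0$, and suppose that block $j$ has at most $s_j$ corruptions in each iteration. Apply Algorithm~\ref{alg:denoise} to the moment tensor of each block. If $k\ge(8m_0/\delta)\log(2m/\alpha)\Lambda^{2m_0}$, then~\eqref{eq:main} holds with $s=\sum_js_j$, with probability at least $1-\alpha$.
\item In place of Assumption~\ref{ass:bounded}, suppose that the law of $n_i^{(k)}$ given $\cG_k$ depends only on $i$. Then for every $L>0$, Theorem~\ref{thm:main} holds with $\defect_{\eps+\eta(L)}(\vb)$ on the left of~\eqref{eq:main}, where
\[
\eta(L)=\max_i\big|\E\clip_L(b_i+n_i^{(1)})-b_i\big|\longrightarrow0\quad\text{as }L\to\infty .
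\]
\end{enumerate}
\end{corollary}

For example, let a tall Gaussian system be stored in blocks of five equations, and let the adversary corrupt one equation of \emph{every} block in every iteration. Then $20\%$ of each reading is corrupted. The moment tensors take $32$ numbers per block, and the error of Algorithm~\ref{alg:rk} is $O(k^{-1/10})$. If there are only $s$ corruptions in total and $5s$ divides $m$, then blocks of size $5s$ give error $O(k^{-1/(10s)})$ in polynomial time. By part (b), letting $L$ grow slowly with $k$ gives convergence for noise that has only a first moment.

Finally, the bound $2s$, the exponent $4s+2$, and the restriction on what the adversary sees are all necessary.

\begin{proposition}\label{prop:lower}
Let $s\ge1$, $m\ge2s+1$, and $L=1$. In (a) and (b), an instance means a vector $\vb$ with noise and corruption satisfying Assumptions~\ref{ass:fresh} and~\ref{ass:bounded}.
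\begin{enumerate}[label=(\alph*)]
\item For every $k$, every $\eps>0$, and every estimator $\hat\vb$, there is an instance in which, with probability at least $1-14s\eps$, at least $2s$ indices have $|\hat b_i-b_i|>\eps$.
\item For every $A$ there is $c>0$ such that, for every $k$ and every estimator $\hat\vx$, some instance with $\vb=A\vx^*$ has $\Prob\big(\|\hat\vx-\vx^*\|\ge c\,k^{-1/(4s+2)}\big)\ge\frac14$.
\item If $\vc^{(k)}$ may depend on $\vn^{(k)}$, then one corruption per iteration can make the law of the readings the same for all $\vb$ in a neighborhood of $\mathbf 0$.
\end{enumerate}
\end{proposition}

Part (a) explains the need for weights. Static corruption destroys $s$ entries of $\vb$, while moving corruption can destroy $2s$. Theorem~\ref{thm:main} shows that the adversary can destroy the additional entries only by giving away their positions. Part (b) and Corollary~\ref{cor:linear}(a), applied to a column of ones, show that the exponent in Theorem~\ref{thm:main}(c) cannot be lowered.

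\section{Theoretical Results}\label{sec:theory}

In Section~\ref{subsec:iteration} we show that Algorithm~\ref{alg:denoise} succeeds on any tensor for which a quantity called the leakage is small. This part is deterministic. In Section~\ref{subsec:proofmain} we bound the leakage of $\widehat G$ and $\widetilde G$, and in Section~\ref{subsec:proofcors} we deduce the corollaries. Throughout, $\gamma,r,\ell_0,T$ are as in Algorithm~\ref{alg:denoise}, and $\theta^*=\vb/(2L)\in I^m$.

\subsection{Analysis of the denoising iteration}\label{subsec:iteration}

Call a frame \emph{admissible} if $\theta_i\in I$ and $\ell_0\le\ell_i\le1$ for all $i$. The algorithm computes $H$ only in admissible frames. Fix such a frame, and give the multilinear polynomials the inner product in which the monomials $z^S$ are orthonormal. Then $\|G^\Theta\|$ is the norm of the functional $G$. Put
\begin{equation}\label{eq:basis}
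u_i=\frac{\theta_i^*-\theta_i}{\ell_i},\quad
\rho_i=\sqrt{1+u_i^2},\quad
e_i=\frac{z_i-u_i}{\rho_i}=\frac{y_i-\theta_i^*}{\ell_i\rho_i},\quad
f_i=\frac{1+u_iz_i}{\rho_i}=\rho_i+u_ie_i .
\end{equation}
The pair $(f_i,e_i)$ is a rotation of $(1,z_i)$, so the products $e^Kf^{[m]\setminus K}$ form another orthonormal basis. If $G_\emptyset=1$, then $\|G^\Theta\|\ge1$, and
\[
\pi_\Theta(K)=\frac{G[e^Kf^{[m]\setminus K}]^2}{\|G^\Theta\|^2}
\]
is a probability distribution on the subsets $K$ of $[m]$. We define the \emph{leakage}
\[
\leak(G)=\sup_{\Theta\text{ admissible}}\pi_\Theta(|K|>s).
\]
The polynomial $e_i$ vanishes when $y_i=\theta_i^*$. So if $F\in\cV$ has center $\theta^*$, then
\begin{equation}\label{eq:vanish}
F[e^Kg]=0\quad\text{whenever }|K|>s\text{ and $g$ is multilinear in the variables outside }K.
\end{equation}
Such an $F$ has leakage zero.

\begin{theorem}\label{thm:deterministic}
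If $G_\emptyset=1$ and $\leak(G)\le\gamma$, then the output of Algorithm~\ref{alg:denoise} satisfies~\eqref{eq:main}.
\end{theorem}

\begin{proof}
Consider one step of the algorithm, taken from the frame $\Theta$, and let $p_i=\pi_\Theta(i\in K)$. The sum of the $p_i$ is the mean of $|K|$, so
\begin{equation}\label{eq:budget}
\sum_{i=1}^mp_i\le s+\gamma m .
\end{equation}

Fix $i$ and drop it from the notation. Let $P_0=\sum_{S\not\ni i}H_S^2/\|H\|^2$ and $P_1=1-P_0$. Then $Z=P_1-P_0$, and $|X|\le2\sqrt{P_0P_1}$ by the Cauchy--Schwarz inequality. Hence $X^2+Z^2\le1$. Using the basis $z^S$ for the other variables, we find
\[
p=\sum_{S\not\ni i}\frac{(H_{S\cup\{i\}}-uH_S)^2}{(1+u^2)\|H\|^2}=\frac{P_1-uX+u^2P_0}{1+u^2},
\]
and therefore
\begin{equation}\label{eq:direction}
1-2p=\frac{2uX+(u^2-1)Z}{1+u^2}.
\end{equation}

We follow the potential
\[
B(\theta,\ell)=\log\Big(\ell+\frac{(\theta^*-\theta)^2}{\ell}\Big),
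\qquad\text{for which}\qquad
\frac{\partial B}{\partial\log\ell}=\frac{1-u^2}{1+u^2},
\]
through the three lines that change $(\theta,\ell)$.

\emph{Line~\ref{line:step}.} We have $B(\theta+t\ell X,\ell\exp(tZ))=\log\ell+\log g(t)$, where
\[
g(t)=\exp(tZ)+(u-tX)^2\exp(-tZ).
\]
By~\eqref{eq:direction}, $(\log g)'(0)=-(1-2p)$. Also
\[
g''(t)=Z^2g(t)+\big(2X^2+4XZ(u-tX)\big)\exp(-tZ).
\]
For $0\le t\le\gamma\le\frac18$ we have $\exp(-tZ)\le2\exp(tZ)\le2g(t)$. Since $g(t)\ge2|u-tX|$, we also have $|u-tX|\exp(-tZ)\le g(t)$. Thus
\[
(\log g)''\le g''/g\le(|Z|+2|X|)^2\le5,
\]
and this line changes $B$ by at most $-\gamma(1-2p)+3\gamma^2$.

\emph{Line~\ref{line:clip}.} Clipping $\theta$ does not increase $|\theta^*-\theta|$. Afterwards $|\theta^*-\theta|\le1$, so $B$ is nondecreasing in $\ell$ for $\ell\ge1$. Hence this line does not increase $B$.

\emph{Line~\ref{line:vote}.} This line raises $\log\ell$ by some $\Delta\le\gamma$ and casts a vote of mass $\Delta/(\gamma T)$. In particular $\nu$ has total mass at most one, so $w\le1$. If $|\theta-\theta^*|\le r$, then $B$ changes by at most $\Delta$. Otherwise $u^2\ge r^2/\ell_0^2=1/\gamma$ while $\ell$ is being raised. In that case $\partial B/\partial\log\ell\le-1+2\gamma$, and $B$ changes by at most $-\Delta+2\gamma^2$.

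The potential starts below $1$ and ends at a value of at least $\log\ell_0$. The terms $\pm\Delta$ add up to $\gamma T\score(\theta^*)$. Writing $\bar p$ for the average of $p$ over the $T$ steps, we obtain
\[
\log\ell_0\le1-\gamma T(1-2\bar p)+5\gamma^2T+\gamma T\score(\theta^*).
\]
By the choice of $T$, this gives
\begin{equation}\label{eq:score}
\score(\theta^*)\ge1-2\bar p-6\gamma .
\end{equation}

Next we show that $\chi w\ge\score(\theta^*)$, where $\chi=\chi_i(\vb)$. If $\chi=1$, this holds because $\hat\theta$ maximizes the score. If $\chi=-1$, then $|\hat\theta-\theta^*|>2r$. The two intervals of radius $r$ are then disjoint, so $\score(\theta^*)+\score(\hat\theta)\le0$. Together with $\score(\theta^*)\le\score(\hat\theta)$, this gives $\score(\theta^*)\le-|\score(\hat\theta)|\le-w$.

Summing over $i$ and using~\eqref{eq:score} and~\eqref{eq:budget}, we conclude that
\[
\defect_\eps(\vb)\le\sum_{i=1}^m(2\bar p_i+6\gamma)\le2s+8\gamma m=2s+\delta m.\qedhere
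\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{subsec:proofmain}

We first show that the moment tensor is close to a tensor with no leakage.

\begin{lemma}\label{lem:concentration}
Let $\tau^2=m\log(2/\alpha)/k$. With probability at least $1-\alpha$, there is $F\in\cV$ with center $\theta^*$ such that $\|\widehat G-F\|_\infty\le\tau$ and $\|\widetilde G-F\|_\infty\le2\tau$.
\end{lemma}

\begin{proof}
Let $\mu_i^{(t)}=\E[y_i^{(t)}\mid\cG_t]\in I$. Uncorrupted entries are not changed by clipping, so $\mu_i^{(t)}=\theta_i^*$ for $i\notin C_t$. Hence
\[
F_S=\frac1k\sum_{t=1}^k\ \prod_{i\in S}\mu_i^{(t)}
\]
defines a point of $\cV$ with center $\theta^*$. Given $\cG_t$, the entries $y_i^{(t)}$ are independent, so $\prod_{i\in S}y_i^{(t)}$ has conditional mean $\prod_{i\in S}\mu_i^{(t)}$. For $S\ne\emptyset$ it takes values in $I$. The Azuma--Hoeffding inequality and a union bound give
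\[
\Prob\big(\|\widehat G-F\|_\infty>\tau\big)\le2^{m+1}\exp(-2k\tau^2)=2^{m+1}(\alpha/2)^{2m}\le\alpha .
\]
The second bound follows from $\|\widetilde G-\widehat G\|_\infty\le\|F-\widehat G\|_\infty$.
\end{proof}

It remains to control how much a change of frame magnifies this error. In the rest of this subsection, $F\in\cV$ has center $\theta^*$. By~\eqref{eq:vanish}, every tensor $G$ with $G_\emptyset=1$ satisfies
\begin{equation}\label{eq:relative}
\pi_\Theta(|K|>s)\le\frac{\|G^\Theta-F^\Theta\|^2}{\|G^\Theta\|^2}.
\end{equation}

\begin{lemma}\label{lem:crude}
If $G_\emptyset=1$ and $\|G-F\|_\infty\le\tau$, then $\leak(G)\le\tau^2(3/\ell_0)^{2m}$.
\end{lemma}

\begin{proof}
The map $G\mapsto G^\Theta$ is the tensor product of the matrices
\begin{equation}\label{eq:matrices}
\begin{pmatrix}1&0\\-\theta_i/\ell_i&1/\ell_i\end{pmatrix},\qquad i\in[m].
\end{equation}
In an admissible frame each has Frobenius norm at most $3/(2\ell_0)$. Now apply~\eqref{eq:relative}, with $\|G-F\|^2\le2^m\tau^2$ and $\|G^\Theta\|\ge1$.
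\end{proof}

When $G$ also lies in $\cV$, the exponent depends only on $s$.

\begin{lemma}\label{lem:poly}
If $G\in\cV$ and $\|G-F\|_\infty\le2\tau$, then $\leak(G)\le\tau^2\big(3(m+1)/\ell_0\big)^{6s+2}$.
\end{lemma}

\begin{proof}
Fix an admissible frame. Define $\tilde u_i,\tilde\rho_i,\tilde e_i,\tilde f_i$ as in~\eqref{eq:basis}, with a center of $G$ in place of $\theta^*$. Then $|\tilde u_i|\le1/\ell_0$, and~\eqref{eq:vanish} holds for $G$ with $\tilde e$ in place of $e$. Let $Q\le(m+1)^s$ be the number of subsets of $[m]$ of size at most $s$, and let $M=\prod_i\tilde\rho_i$. Since $\tilde\rho_i=\tilde f_i-\tilde u_i\tilde e_i$ and $G[1]=1$,
\begin{equation}\label{eq:normlower}
M=\sum_{|K|\le s}(-\tilde u)^K\,G[\tilde e^K\tilde f^{[m]\setminus K}]\le\sqrt Q\,\ell_0^{-s}\,\|G^\Theta\| .
\end{equation}

Fix $J$ with $|J|=s+1$, and let $J^c=[m]\setminus J$. Changing the orthonormal basis in the variables of $J^c$ gives
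\[
\pi_\Theta(K\supset J)\,\|G^\Theta\|^2=\sum_{S\subset J^c,\ |S|\le s}G\big[e^J\tilde e^S\tilde f^{J^c\setminus S}\big]^2 .
\]
Substitute $\tilde f_i=\tilde\rho_i+\tilde u_i\tilde e_i$. Each value of $G$ on the right becomes a combination of at most $Q$ numbers $G[e^J\tilde e^{S'}]$, with $S'\subset J^c$ and $|S'|\le s$. The coefficients are at most $M$ in absolute value.

By~\eqref{eq:vanish}, $G[e^J\tilde e^{S'}]=(G-F)[e^J\tilde e^{S'}]$. This polynomial has at most $2s+1$ factors. As a function of $y_i$, each factor has coefficients with absolute sum at most $3/(2\ell_0)$. Thus $|G[e^J\tilde e^{S'}]|\le2\tau(3/(2\ell_0))^{2s+1}$. Combining this with~\eqref{eq:normlower},
\[
\pi_\Theta(K\supset J)\le4Q^4\tau^2(3/2)^{4s+2}\ell_0^{-(6s+2)} .
\]
Finally, sum over the at most $(m+1)^{s+1}$ sets $J$, and use $4(3/2)^{4s+2}\le3^{6s+2}$.
\end{proof}

For the optimal exponent we use quadratic equations that hold on all of $\cV$, whatever the center. They imply that a tensor is stably determined by its entries within Hamming distance $2s+1$ of its largest entry.

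\begin{lemma}\label{lem:local}
Let $d=2s+1$ and $\Omega=(5\cdot2^d)^m$. Let $G\in\cV$, let $\Theta$ be any frame, and let $R$ satisfy $|F_R^\Theta|=\|F^\Theta\|_\infty$. Suppose that $\Omega\xi\le\frac12$ and that
\[
|F_S^\Theta-G_S^\Theta|\le\xi\,|F_R^\Theta|\qquad\text{whenever }|S\sd R|\le d .
\]
Then $\|F^\Theta-G^\Theta\|_\infty\le\Omega\xi\,\|F^\Theta\|_\infty$.
\end{lemma}

\begin{proof}
Let $P$ and $P'$ be $F^\Theta$ and $G^\Theta$ divided by $|F_R^\Theta|$. We claim that both satisfy
\begin{equation}\label{eq:quadric}
\sum_{K\subset U}(-1)^{|K|}P_{R\sd K}\,P_{S\sd K}=0
\qquad\text{for all $S$ and all }U\subset S\sd R\text{ with }|U|=d .
\end{equation}
Indeed, each of them is a linear combination of tensors $(\mu^S)_S$ whose points $\mu\in\R^m$ differ pairwise in at most $2s$ coordinates. A pair of points $\mu,\lambda$ contributes to the left side a multiple of
\[
\sum_{K\subset U}(-1)^{|K|}\mu^{R\sd K}\lambda^{S\sd K}
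=\pm\,\mu^{R\setminus U}\lambda^{S\setminus U}\prod_{i\in U}(\mu_i-\lambda_i),
\]
and this is zero because $|U|>2s$.

Put $\xi_j=(5\cdot2^d)^{j-d}\xi$, which is at most $\frac12$ for $j\le m$. We show by induction on $j\ge d$ that $|P_S-P'_S|\le\xi_j$ whenever $|S\sd R|\le j$. The case $j=d$ is the hypothesis. Let $|S\sd R|=j>d$ and choose $U$ as in~\eqref{eq:quadric}. For $K\ne\emptyset$, both $R\sd K$ and $S\sd K$ are within distance $j-1$ of $R$. At these indices the entries of $P$ are bounded by $1$ and those of $P'$ by $\frac32$. Subtracting the two copies of~\eqref{eq:quadric} therefore gives
\[
|P_RP_S-P'_RP'_S|\le\tfrac52(2^d-1)\xi_{j-1}.
\]
Hence $|P'_R|\,|P_S-P'_S|\le\frac52\,2^d\xi_{j-1}$. Since $|P'_R|\ge\frac12$, the induction is complete.
\end{proof}

\begin{lemma}\label{lem:sharp}
If $G\in\cV$ and $\|G-F\|_\infty\le2\tau$, then $\leak(G)\le\Gamma_m\tau^2\ell_0^{-(4s+2)}$, where $\Gamma_m$ depends only on $m$.
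\end{lemma}

\begin{proof}
With $d$ and $\Omega$ as in Lemma~\ref{lem:local}, put
\[
\zeta=2\tau(3/2)^m\,\Omega^{(m+1)^2}\ell_0^{-d}.
\]
We prove that $\leak(G)\le2^{m+2}\zeta^2$, which suffices because $s\le m$. The leakage never exceeds one, so we may assume $\zeta\le\frac12$.

Fix an admissible frame $\Theta$. For $0\le t\le1$, let $\Theta(t)$ have the same locations as $\Theta$ and the scales $\ell_i(t)=\max\{\ell_i,\ell_0^t\}$. All scales of $\Theta(0)$ equal one, and $\Theta(1)=\Theta$. Consider the relative error
\[
D(t)=\frac{\|F^{\Theta(t)}-G^{\Theta(t)}\|_\infty}{\|F^{\Theta(t)}\|_\infty}.
\]
At $t=0$ the matrices~\eqref{eq:matrices} have absolute row sums at most $\frac32$, so $D(0)\le2\tau(3/2)^m$.

Along the path, entry $S$ of any tensor equals its value at $t=0$ divided by $\prod_{i\in S}\ell_i(t)$. Split $[0,1]$ into at most $m+1$ intervals on which the set of moving scales is fixed. On each of them, the logarithm of every nonzero $|F_S^{\Theta(t)}|$ is affine in $t$, with one of at most $m+1$ slopes. So $[0,1]$ splits into at most $(m+1)^2$ closed intervals, on each of which a single index $R$ attains $\|F^{\Theta(t)}\|_\infty$.

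Let $[t,t']$ be such an interval. Across it, each scale shrinks by a factor between $1$ and $\ell_0^{-(t'-t)}$. If $|S\sd R|\le d$, then the ratio of entry $S$ of $F-G$ to entry $R$ of $F$ grows by a factor of at most $\ell_0^{-d(t'-t)}$. Lemma~\ref{lem:local}, applied in the frame $\Theta(t')$, gives
\[
D(t')\le\Omega\,\ell_0^{-d(t'-t)}D(t),
\]
provided that the right side is at most $\frac12$. By induction over the intervals, the right side is always at most $\zeta$. Hence $D(1)\le\zeta$.

It follows that $\|F^\Theta-G^\Theta\|^2\le2^m\zeta^2\|F^\Theta\|_\infty^2$ and $\|G^\Theta\|\ge\frac12\|F^\Theta\|_\infty$. Inequality~\eqref{eq:relative} now gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on the event of Lemma~\ref{lem:concentration}. We have $\tau^2=\gamma k_0/k$ and
\[
\frac3{\ell_0}=\frac{12\sqrt8\,L}{\eps\sqrt\delta}\le\Lambda .
\]
In cases (a), (b), and (c), respectively, Lemmas~\ref{lem:crude}, \ref{lem:poly}, and~\ref{lem:sharp} show that the input has leakage at most $\gamma$. Theorem~\ref{thm:deterministic} then gives~\eqref{eq:main}.
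\end{proof}

\subsection{Proofs of Corollaries}\label{subsec:proofcors}

\begin{proof}[Proof of Corollary~\ref{cor:erasures}]
The defect is less than $2s+1$. All of its terms are nonnegative, and each inaccurate entry contributes at least $1$. This proves the first claim.

For the second we use Forney's rounding argument~\cite{For66}. If $t$ is uniform on $[0,1)$, then $i\notin E_t$ with probability $w_i$. The integer in the statement therefore has mean
\[
2\sum_{i:\,\chi_i(\vb)=-1}w_i+\sum_{i=1}^m(1-w_i)=\defect_\eps(\vb)<2s+1 ,
\]
so it is at most $2s$ for some $t$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:linear}(a)]
If $|\langle\va_i,\hat\vx-\vx^*\rangle|>2\eps$, then $\chi_i(A\hat\vx)+\chi_i(\vb)\le0$. Such an index contributes at least $2$ to $\defect_\eps(A\hat\vx)+\defect_\eps(\vb)$, which is less than $4s+2$. So there is a set $S$ of $m-2s$ rows containing no such index, and
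\[
\underline\sigma_{m-2s}(A)\|\hat\vx-\vx^*\|\le\|A_S(\hat\vx-\vx^*)\|\le2\sqrt m\,\eps.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:linear}(b)]
Write $\kappa=\kappa_s(A)$ and $\chi_i=\chi_i(\vb)$. Fix $\vx^{(j)}$, and let $\vh=\vx^*-\vx^{(j)}$ and $\vv=A\vh$. The numbers $t_i=(1-\chi_iw_i)/2$ lie in $[0,1]$ and have sum at most $s+\delta m/2$. If $C$ indexes the $s$ largest values $|v_i|$, it follows that
\[
\sum_it_i|v_i|\le\|\vv_C\|_1+\frac{\delta m}2\|\vv\|_\infty .
\]
Since $\|\vv\|_\infty\le\|\vh\|$, we get
\begin{equation}\label{eq:margin}
\frac1m\sum_i\chi_iw_i|v_i|=\frac1m\Big(\|\vv\|_1-2\sum_it_i|v_i|\Big)\ge(\kappa-\delta)\|\vh\|\ge\frac\kappa2\|\vh\| .
\end{equation}

The clipped residual of row $i$ is $g_i=\clip_\eps(v_i+\hat b_i-b_i)$. If $\chi_i=1$, then
\[
v_ig_i\ge|v_i|\min\{|v_i|-\eps,\eps\}\ge\eps|v_i|-\eps^2 .
\]
If $\chi_i=-1$, then $v_ig_i\ge-\eps|v_i|$. Every step has length at most $\eps$. Averaging over the sampled row and using~\eqref{eq:margin},
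\[
\E\big[\|\vx^{(j+1)}-\vx^*\|^2\mid\vx^{(j)}\big]
\le\|\vh\|^2-\frac2m\sum_iw_iv_ig_i+\eps^2
\le\|\vh\|^2-\eps\kappa\|\vh\|+3\eps^2 .
\]
Summing over $j<N$ and using convexity of the norm gives
\[
\kappa\,\E\|\bar\vx-\vx^*\|\le3\eps+\frac{\|\vx^{(0)}-\vx^*\|^2}{\eps N}\le4\eps.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:linear}(c)]
Let $\|\vh\|=1$, $\vv=A\vh$, $|C|\le\beta m$, and $\sigma=\sigma_{\max}(A)$. Then $\|\vv_C\|_1\le\sigma\sqrt{\beta m}$. Let $S$ index the $\lfloor(q-\beta)m\rfloor$ smallest values $|v_i|$ outside $C$. At least $(1-q)m$ other values are no smaller, so $\|\vv_S\|_\infty\le\sigma/\sqrt{(1-q)m}$. By~\eqref{eq:chp},
\[
\|A_{\notin C}\vh\|_1\ge\frac{\|\vv_S\|^2}{\|\vv_S\|_\infty}
>\frac{2\sqrt{(1-\beta)(1-q)}}{1-q-\beta}\,\sigma\sqrt{\beta m}\ge2\|\vv_C\|_1 .
\]
Compactness of the unit sphere now gives $\kappa_s(A)>0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:extensions}]
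For (a), apply Theorem~\ref{thm:main}(a) to each block with failure probability $\alpha/m$, and add the defects.

For (b), let $b'_i=\E\clip_L(b_i+n_i^{(1)})$. Given $\cG_k$, the clipped entries of $\vb^{(k)}$ are independent and bounded by $L$, and those outside $C_k$ have mean $b'_i$. So the clipped readings satisfy both assumptions with $\vb'$ in place of $\vb$. Here the corruption is their conditional mean minus $\vb'$. Every entry within $\eps$ of $b'_i$ is within $\eps+\eta(L)$ of $b_i$, which gives $\defect_{\eps+\eta(L)}(\vb)\le\defect_\eps(\vb')$. Finally, $\eta(L)\to0$ by dominated convergence.
\end{proof}

\section{Examples Showing Sharpness}\label{sec:lower}

We prove Proposition~\ref{prop:lower} with three examples. In the first two, $\vc^{(t)}$ is drawn afresh in each iteration. Given $\vc^{(t)}$, the entries of $\vb^{(t)}$ are independent signs with means $b_i+c_i^{(t)}$. Both assumptions then hold with $L=1$. We use the fact that the law $P$ of a random $Y\in\{\pm1\}^m$ is determined by its multilinear moments:
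\begin{equation}\label{eq:fourier}
P(y)=2^{-m}\sum_{S\subset[m]}\E[Y^S]\,y^S .
\end{equation}

\subsection{Moving corruption can destroy $2s$ entries}

\begin{proof}[Proof of Proposition~\ref{prop:lower}(a)]
For $j\in[s]$, draw $b_{2j-1}$ uniformly from $[\frac14,1]$ and put $b_{2j}=1/(4b_{2j-1})$. Let the remaining entries be zero. In each iteration, and independently for each pair, the adversary picks one of the two indices uniformly and sets $c_i=-2b_i$ there.

The two observed signs of a pair have mean zero, and their product has mean $-b_{2j-1}b_{2j}=-\frac14$. By~\eqref{eq:fourier}, the readings are independent of $\vb$. The densities of $b_{2j-1}$ and $b_{2j}$ are at most $\frac43$ and $\frac{16}3$. So the probability that any of these $2s$ entries is estimated within $\eps$ is at most $2\eps s(\frac43+\frac{16}3)\le14s\eps$. The same bound holds for at least one fixed $\vb$.
\end{proof}

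\subsection{The exponent cannot be improved}

\begin{proof}[Proof of Proposition~\ref{prop:lower}(b)]
For $j\le s$, let $\lambda_j$ be the probability that a uniform $s$-subset of $[2s]$ contains $[j]$, and let $\lambda_j=0$ for $j>s$. The complement of such a subset is again uniform, so inclusion--exclusion gives
\begin{equation}\label{eq:incexc}
\sum_{l=0}^j(-1)^l\binom jl\lambda_l=\lambda_j\qquad(0\le j\le2s).
\end{equation}

For every small enough $\vv\in\R^m$ there is a random $s$-sparse vector $\vc$, with entries in $\{0,\pm\frac12\}$, such that $\E c^K=\lambda_{|K|}v^K$ for all $K$. To construct it, draw a uniform $s$-subset $C$ of $[m]$. Then set $c_i=\omega_i/2$ on $C$, where $\omega\in\{\pm1\}^C$ has probability
\[
2^{-s}\Big(1+\sum_{\emptyset\ne K\subset C}\frac{2^{|K|}\lambda_{|K|}v^K}{\Prob(C\supset K)}\,\omega^K\Big).
\]

Let $\vv=A\vh$ with $\vh$ small, and let $\vc'$ be constructed in the same way from $-\vv$. Compare the instance $\vx^*=\mathbf0$, with corruption $\vc$, to the instance $\vx^*=\vh$, with corruption $\vc'$. Let $P$ and $P'$ be the laws of one reading. Their moments with index $S$ are
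\[
\lambda_{|S|}v^S\qquad\text{and}\qquad v^S\sum_{l}(-1)^l\binom{|S|}l\lambda_l .
\]
By~\eqref{eq:incexc}, these agree for $|S|\le2s$. Both are $O(\|\vh\|^{|S|})$, with constants depending only on $A$ and $s$. By~\eqref{eq:fourier}, $P(y)\ge2^{-m-1}$ and $|P(y)-P'(y)|=O(\|\vh\|^{2s+1})$. The chi-squared divergence of $P'$ from $P$ is therefore $O(\|\vh\|^{4s+2})$.

Take $\|\vh\|=2c\,k^{-1/(4s+2)}$, with $c$ so small that this divergence is at most $(\log2)/k$. The laws of $k$ readings then have chi-squared divergence at most $1$, and hence total variation distance at most $\frac12$. In one of the two instances, any estimator has error at least $\|\vh\|/2$ with probability at least $\frac14$.
\end{proof}

\subsection{An adversary who sees the current noise}

\begin{proof}[Proof of Proposition~\ref{prop:lower}(c)]
Let $\vb+\vn^{(t)}$ consist of independent signs with means $b_i$. Its law $P_{\vb}$ tends to the uniform law $P_{\mathbf0}$ as $\vb\to\mathbf0$. On a spanning tree of the cube $\{\pm1\}^m$, take the flow whose net outflow at each $y$ is $P_{\vb}(y)-P_{\mathbf0}(y)$. Each edge carries at most $\|P_{\vb}-P_{\mathbf0}\|_1$, so for small $\vb$ the total flow leaving $y$ is at most $P_{\vb}(y)$.

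On seeing $y$, the adversary moves it to a neighbor $y'$ with probability equal to the flow from $y$ to $y'$ divided by $P_{\vb}(y)$. This changes at most one entry. The readings are then independent and uniform, whatever the value of $\vb$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have shown that fresh noise and moving corruption, acting together, do not reduce the number of corruptions that a linear system can withstand. The readings can be condensed into one nearly noiseless vector whose errors and erasures obey the classical bound $2e+f\le2s$. As a result, the horizon can be broken for every matrix that can correct $s$ static corruptions, and a Kaczmarz method breaks it under the same condition as noiseless $\ell_1$ regression.

The cost lies in the number of readings, which must grow like $\eps^{-(4s+2)}$ as $\eps\to0$. The method can therefore be useful only when $s$ is small, or when the corruption is limited within small blocks of equations. Our results are theoretical, we have not tested the method numerically, and the constants are conservative.

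Each of the three cases of Theorem~\ref{thm:main} has one good feature: polynomial running time, polynomial dependence on $m$, or the optimal exponent. We do not know whether one procedure can have all three. It would also be interesting to learn how much dependence among the entries of the noise can be allowed, since independence is what makes the moment tensor unbiased.

\begin{thebibliography}{99}

\bibitem{BCC26} E.~Battaglia, J.-F. Cai, J.~Chen, A.~Ma, D.~Needell, and T.~Wu. Quantile randomized Kaczmarz for streaming linear systems with Massart noise. arXiv:2608.27968, 2026.

\bibitem{BFG19} P.~B\"urgisser, C.~Franks, A.~Garg, R.~Oliveira, M.~Walter, and A.~Wigderson. Towards a theory of non-commutative optimization: geodesic first and second order methods for moment maps and polytopes. In \emph{Proc. FOCS}, 2019.

\bibitem{CHP24} N.~Coria, J.~Haddock, and J.~Pacheco. On quantile randomized Kaczmarz for linear systems with time-varying noise and corruption. arXiv:2403.19874, 2024.

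\bibitem{DIKL26} I.~Diakonikolas, G.~Iakovidis, D.~M. Kane, and S.~Liu. Sample complexity bounds for robust mean estimation with mean-shift contamination. arXiv:2602.22130, 2026.

\bibitem{DYL24} R.~Dorfman, N.~Yehya, and K.~Y. Levy. Dynamic Byzantine-robust learning: adapting to switching Byzantine workers. arXiv:2402.02951, 2024.

\bibitem{DMT07} C.~Dwork, F.~McSherry, and K.~Talwar. The price of privacy and the limits of LP decoding. In \emph{Proc. STOC}, 2007.

\bibitem{For66} G.~D. Forney. Generalized minimum distance decoding. \emph{IEEE Trans. Inform. Theory}, 12:125--131, 1966.

\bibitem{HNRS22} J.~Haddock, D.~Needell, E.~Rebrova, and W.~Swartworth. Quantile-based iterative methods for corrupted systems of linear equations. \emph{SIAM J. Matrix Anal. Appl.}, 43:605--637, 2022.

\bibitem{HK18} P.~Heinrich and J.~Kahn. Strong identifiability and optimal minimax rates for finite mixture estimation. \emph{Ann. Statist.}, 46:2844--2870, 2018.

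\bibitem{HS24} H.~Hirai and K.~Sakabe. Gradient descent for unbounded convex functions on Hadamard manifolds and its applications to scaling problems. In \emph{Proc. FOCS}, 2024.

\bibitem{JN21} B.~Jarman and D.~Needell. QuantileRK: solving large-scale linear systems with corrupted, noisy data. arXiv:2108.02304, 2021.

\bibitem{KLM09} M.~Kapovich, B.~Leeb, and J.~Millson. Convex functions on symmetric spaces, side lengths of polygons and the stability inequalities for weighted configurations at infinity. \emph{J. Differential Geom.}, 81:297--354, 2009.

\bibitem{Kem78} G.~R. Kempf. Instability in invariant theory. \emph{Ann. of Math.}, 108:299--316, 1978.

\bibitem{KN79} G.~Kempf and L.~Ness. The length of vectors in representation spaces. In \emph{Algebraic Geometry}, Lecture Notes in Math. 732, pages 233--243. Springer, 1979.

\bibitem{KG24} S.~Kotekal and C.~Gao. Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350, 2024.

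\bibitem{MM23} N.~F. Marshall and O.~Mickelin. An optimal scheduled learning rate for a randomized Kaczmarz algorithm. \emph{SIAM J. Matrix Anal. Appl.}, 44:312--330, 2023.

\bibitem{Nee10} D.~Needell. Randomized Kaczmarz solver for noisy linear systems. \emph{BIT}, 50:395--403, 2010.

\bibitem{PF20} S.~Pesme and N.~Flammarion. Online robust regression via SGD on the $\ell_1$ loss. In \emph{Proc. NeurIPS}, 2020.

\bibitem{Ren07} R.~Renner. Symmetry of large physical systems implies independence of subsystems. \emph{Nature Physics}, 3:645--649, 2007.

\bibitem{SR26} S.~Shvaiko and E.~Rebrova. Beyond the error horizon: averaged quantile Kaczmarz methods for corrupted and noisy linear systems. arXiv:2611.21926, 2026.

\bibitem{Ste23} S.~Steinerberger. Quantile-based random Kaczmarz for corrupted linear systems of equations. \emph{Inf. Inference}, 12:448--465, 2023.

\bibitem{SV09} T.~Strohmer and R.~Vershynin. A randomized Kaczmarz algorithm with exponential convergence. \emph{J. Fourier Anal. Appl.}, 15:262--278, 2009.

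\bibitem{ZF13} A.~Zouzias and N.~M. Freris. Randomized extended Kaczmarz for solving least squares. \emph{SIAM J. Matrix Anal. Appl.}, 34:773--793, 2013.

\end{thebibliography}

\end{document}
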